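\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Var}{Var}
\newcommand{\CI}{\mathrm{CI}}

\begin{document}

\title[Generic ML Inference without Concentration]{Generic Machine Learning Inference on the Median Estimand without Concentration Conditions, with the Minimax Cost of Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study inference on the median, over $K$ random splits of a sample of size $N$, of an estimand that depends on a machine learning proxy. Chernozhukov, Demirer, Duflo and Fern\'andez-Val cover this target under a concentration condition. For proportional splits, they verify it when the root mean square instability $\delta$ of the learner is $o(N^{-1/2})$. We remove the condition. An explicit critical value gives nominal coverage under approximate normality alone. For bounded scores, a second interval is valid for every learner and every $K$, and has the length of a full-sample interval when the learner is stable. We show that the minimax rate for the target is $N^{-1/2}+\min\{\delta,[\log(1+\delta^2\sqrt K)/N]^{1/2}\}$, so root-$N$ inference is possible exactly when $\delta\min(K^{1/4},N^{1/2})$ is bounded. Finally, the original median interval can have coverage tending to zero whenever $\delta\sqrt N$ and $K$ are allowed to diverge. This answers a question left open by those authors.
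\end{abstract}

\maketitle

\section{Introduction}

Machine learning (ML) is now a standard way to look for treatment effect heterogeneity in randomized experiments. A widely used protocol is due to \citet{CDDF}, henceforth CDDF. One trains a proxy for the conditional average treatment effect on part of the data. On the rest, one estimates a feature such as the best linear predictor (BLP) of the effect given the proxy, the sorted group average effects (GATES), or the average characteristics of the extreme groups (CLAN). One repeats this over $K$ random splits and reports medians.

Each split has its own proxy and hence its own estimand. The target is the median $\theta^*$ of these estimands. The coverage theorem of CDDF, their Theorem 4.3, shows that the median of the $1-\alpha$ confidence intervals covers $\theta^*$ with asymptotic probability at least $1-2\alpha$, provided the estimands vary across splits by much less than a standard error.\footnote{Numbering refers to the arXiv version of CDDF.} A further high-level condition raises the guarantee to $1-\alpha$.

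The first proviso is demanding. Let $\delta$ be the root mean square distance between the fits from two splits. When a fixed share of the $N$ observations is held out, the sufficient condition of CDDF is $\delta\sqrt N\to0$, which even least squares typically fails. CDDF find good coverage in simulations without concentration, and leave open whether this can be proved.

This paper gives inference on $\theta^*$ under neither condition, and determines the cost of an unstable learner. There are four results.

First, approximate normality of a single split suffices for coverage $1-\alpha$ if the critical value is enlarged (Theorem \ref{thm:R1}). The new value is explicit and grows like $\sqrt{\log K}$.

Second, a recentered median estimator attains the rate
\begin{equation}\label{eq:rate}
\rho(\delta):=\frac1{\sqrt N}+\min\Bigg\{\delta,\ \sqrt{\frac{\log(1+\delta^2\sqrt K)}{N}}\Bigg\}
\end{equation}
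without knowledge of $\delta$, and no procedure does better (Theorems \ref{thm:est} and \ref{thm:lower}). The estimator is asymptotically normal with the full-sample variance as soon as $\delta\min(K^{1/4},N^{1/2})\to0$. For fixed $K$, any rate of stability is enough. For $\delta=N^{-1/4}$, any $K=o(N)$ is allowed.

Third, an interval around this estimator has asymptotic coverage at least $1-\alpha$ for every learner and every $K$ (Theorem \ref{thm:main}). Under the preceding condition, strengthened by a logarithm, it has the full-sample length. With one third of the data held out, it is then asymptotically 42\% shorter than the intervals that CDDF aggregate.

Fourth, the open question has a negative answer. The original interval can have coverage tending to zero for a learner that misses the condition $\delta=O(N^{-1/2})$ by an arbitrarily slowly growing factor (Theorem \ref{thm:fail}).

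There is a trade-off. The first result needs almost no structure, but its interval is wider than that of CDDF. The second and third give shorter intervals, and assume bounded scores and proportional splits.

Section \ref{sec:model} gives the framework and reviews related work. Section \ref{sec:R1} presents the key inequality and the first result. Section \ref{sec:main} develops the recentered procedure, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Framework and Approach}\label{sec:model}

We observe $\mathrm{Data}=(W_i)_{i=1}^N$, i.i.d.\ with law $P$ on a standard Borel space. In an experiment, $W=(Y,D,Z)$ collects the outcome, treatment and covariates. We write $Pf=\int f\,dP$ and $\|f\|^2=P|f|^2$. The average over an index set $m$ is $\En_m$, and the average over all observations is $\En_N$. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

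The law $P$, the learner and $K$ may all change with $N$. Our limit statements are therefore uniform over laws and learners that satisfy the stated conditions.

\subsection{Splits and the Inferential Target}
A split consists of an auxiliary set $a$, the complementary main set $m$ of size $n$, and a seed for any randomization inside the learner. It yields an estimand $\theta_a$, an estimator $\hat\theta_a$ and a standard error $\hat s_a>0$. As in the algorithm of CDDF, the splits are random. We take them to be i.i.d., uniform and independent of the data, with independent seeds. The $k$-th split has main set $M_k$, and its other objects carry the subscript $k$.

\begin{definition}[Median Estimand and Median Interval]
Let $\Med$ be the sample median over $k=1,\dots,K$, with the two middle values averaged if $K$ is even. The target, estimator and interval of CDDF are
$$\theta^*=\Med\theta_k,\qquad \hat\theta=\Med\hat\theta_k,\qquad [L,U]=[\Med(\hat\theta_k-z\hat s_k),\ \Med(\hat\theta_k+z\hat s_k)].$$
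\end{definition}

Let $T_k=(\hat\theta_k-\theta_k)/\hat s_k$. CDDF use three conditions.
\begin{itemize}
\item[(R1)] $\sup_x|\Pr(T_1<x)-\Phi(x)|\le\gamma_N$ for some positive $\gamma_N\to0$.
\item[(R2)] At the critical values of interest, the tail probabilities of certain near-median sample quantiles of $T_1,\dots,T_K$ exceed those of $T_1$ by at most $o(1)$.
\item[(R3)] $(\theta_1-\theta^*)/\hat s_1\to0$ in probability.
\end{itemize}
They prove coverage at least $1-2\alpha-o(1)$ for $[L,U]$ under (R1) and (R3), and at least $1-\alpha-o(1)$ under all three.

\subsection{The Inference Challenge and Our Approach}
Without (R3), the median of the estimates need not be near the median of the estimands. Suppose the $\theta_k$ form two distant clusters of equal probability. One cluster has a majority of order $\sqrt K$, and $\theta^*$ lies in it. But $\hat\theta$ is then an extreme quantile of the estimates in that cluster, so it is driven by the largest errors.

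We show that this is essentially the worst case: no split has expected weight above $K^{-1/2}$ in the error of the median. We then shrink the errors themselves. For a stable learner, most of their variation across splits comes from which observations fall in the main set. That variation is observable and can be subtracted.

\subsection{Relationship to the Literature}
The closest result is Theorem 4.3 of CDDF. We know of no earlier rate theory for $\theta^*$ outside (R3). \citet{Fava25} points out that (R3) is restrictive. He proves central limit theorems for averages over splits, assuming that the fitted model converges. Related theorems for cross-validation use stability \citep{Bayle,AZ} or locality \citep{Fava26}. \citet{ImaiLi} use cross-fitting, and \citet{Wager} uses sequential validation. \citet{HeYan} derive non-normal limits for cross-fitted heterogeneity tests. These papers concern averaged estimands or a null value common to all splits. The error of an average is the average of the errors, so the difficulty above does not arise there.

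Methods that combine p-values across splits \citep{MMB,GuoShah} also test a common null hypothesis. We borrow the Markov inequality argument of \citet{MMB} for one component of our interval. Our recentering is a cross-fitted control variate. It shares its aim with \citet{Pan}, who use other splits and a mixed effects model to sharpen one hold-out estimate.

Several tools are classical. The binomial calculation in Lemma \ref{lem:median} is the one behind the law of a concomitant of an order statistic \citep{DN} and the influence of the majority function \citep{OD}. The use of convexity to bound the tail of an average of dependent statistics follows \citet{Meng}. Lemma \ref{lem:center} rests on the reverse hypercontractivity theorem of \citet{MOS}. The lower bound combines a mixture argument \citep{IS} with the reduction from intervals to tests of \citet{Low}.

\section{Inference under Approximate Normality Alone}\label{sec:R1}

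The following inequality underlies our upper bounds. Put
$$\kappa_K:=K\binom{2j}{j}4^{-j},\qquad j=\lfloor K/2\rfloor .$$
Since $\binom{2j}{j}4^{-j}\le(2j+1)^{-1/2}$, we have $\kappa_K\le\sqrt K$. Also $\kappa_K\sim\sqrt{2K/\pi}$.

\begin{lemma}[Perturbation of the Median]\label{lem:median}
Let $\zeta_1,\dots,\zeta_K$ be i.i.d.\ random vectors given a $\sigma$-field $\mathcal F$, and let $(X_k,e_k)$ be the first two coordinates of $\zeta_k$. There are random weights $\nu_k\ge0$ with sum one such that
$$\Med(X_k+e_k)-\Med X_k=\sum_{k=1}^K\nu_ke_k,\qquad \Ep[\nu_k\mid\mathcal F,\zeta_k]\le\kappa_K/K .$$
In particular, for every convex $h\ge0$,
\begin{equation}\label{eq:convex}
\Ep\, h\big(\Med(X_k+e_k)-\Med X_k\big)\le\sqrt K\,\Ep\, h(e_1).
\end{equation}
\end{lemma}

The law of $X_k$ is arbitrary, and so is the dependence between $X_k$ and $e_k$.

\begin{theorem}[Coverage without Concentration]\label{thm:R1}
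Let $t$ solve $1-\Phi(t)=\alpha/(2\kappa_K)$, and put $c_{K,\alpha}=\Phi'(t)/(1-\Phi(t))$. If (R1) holds and $K\gamma_N\to0$, then
$$\Pr\Big(|\hat\theta-\theta^*|\le c_{K,\alpha}\max_{k\le K}\hat s_k\Big)\ge1-\alpha-o(1).$$
\end{theorem}

For fixed $K$ the only assumption is (R1), and the ratio $n/N$ is unrestricted. The interval uses only quantities that the CDDF algorithm already computes. For $K=250$ and $\alpha=.05$ we have $\kappa_K\approx12.6$ and $c_{K,\alpha}\approx3.17$. As $K\to\infty$, $c_{K,\alpha}\sim\sqrt{\log K}$, while a union bound over splits would give $\sqrt{2\log K}$.

\section{Recentered Estimation and Inference}\label{sec:main}

\subsection{Principal Regularity Condition}
To obtain short intervals we use the structure of the estimators.
\begin{itemize}
\item[(S)] There are constants $\pi_0>0$ and $C_0$, not depending on $N$, with the following properties.
\begin{itemize}
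\item[(a)] $\pi_0\le n/N\le1-\pi_0$.
\item[(b)] $\theta_a=g(P\varphi_a)$ and $\hat\theta_a=g(\En_m\varphi_a)$. Here $\varphi_a(w)$ is a vector of fixed dimension and norm at most $C_0$. It is a measurable function of $w$, the unordered auxiliary sample and the seed. The known function $g$ has first and second derivatives bounded by $C_0$ on the ball of radius $C_0$.
\item[(c)] The influence function $\psi_a:=\nabla g(P\varphi_a)'(\varphi_a-P\varphi_a)$ satisfies $\|\psi_a\|\ge1/C_0$.
\end{itemize}
\end{itemize}
Let $\hat\psi_a$ be $\psi_a$ with $\En_m$ in place of $P$. The usual standard error is given by $\hat s_a^2=\En_m\hat\psi_a^2/n$. Condition (S) requires no convergence or stability of the learner.

\begin{definition}[Instability]
The instability of the learner is $\delta_N:=(\Ep\|\varphi_1-\varphi_2\|^2)^{1/2}$, where the two fits come from independent splits of the same data.
\end{definition}

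\begin{remark}[BLP, GATES and CLAN]
These parameters are least squares coefficients, so we can let $\varphi_a$ collect the products of regressors and outcome. Part (b) holds if these variables are bounded, any group cutoffs are computed from the auxiliary sample, and the population Gram matrix has eigenvalues bounded away from zero. We modify $g$ smoothly where the smallest eigenvalue is below half of that bound, which affects a given estimate with exponentially small probability. For the BLP, $\varphi_a$ is Lipschitz in the proxies. Thus $\delta_N$ is at most a constant times the algorithmic stability measure of CDDF, applied to the proxies in the regression.
\end{remark}

\subsection{The Recentered Median Estimator}

\begin{algorithm}[Recentering]\label{alg}
Let $V=\lceil N/n\rceil$. All draws below are independent of the data and of the splits indexed by $k$.
\begin{enumerate}
\item Partition the sample at random into folds $F_1,\dots,F_V$ whose sizes differ by at most one. Enlarge each fold at random to a main set of size $n$. This gives $V$ reference splits, whose objects carry the superscript $v$.
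\item Fit the learner on each reference split. Put $\xi_i=\hat\psi^v(W_i)$ for $i\in F_v$, and $\hat\sigma^2=\En_N\xi^2$.
\item Compute $\tilde\theta_k=\hat\theta_k-(\En_{M_k}\xi-\En_N\xi)$ and report $\tilde\theta=\Med\tilde\theta_k$.
\end{enumerate}
\end{algorithm}

With $n=N/3$ this costs three extra fits. Let $\bar\psi(w)=\Ep\psi_1(w)$ and $\sigma=\|\bar\psi\|$.

\begin{theorem}[Rate and Full-Sample Normality]\label{thm:est}
Suppose (S) holds, and let $K\ge1$ be arbitrary.
\begin{itemize}
\item[(i)] $\Ep(\tilde\theta-\theta^*)^2\le C\rho(\delta_N)^2$, where $C$ depends only on the constants and the dimension in (S).
\item[(ii)] If $\delta_N\min(K^{1/4},N^{1/2})\to0$, then $\hat\sigma/\sigma\to1$ in probability and
$$\sqrt N(\tilde\theta-\theta^*)/\hat\sigma=\sqrt N\,\En_N\bar\psi/\sigma+o_P(1)\rightsquigarrow N(0,1).$$
\end{itemize}
\end{theorem}

In part (ii), $\tilde\theta$ is as precise as a sample mean of $\bar\psi$ over all $N$ observations. A single split has asymptotic variance $\sigma^2/n$.

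\subsection{A Confidence Interval for Every Learner}
The researcher rarely knows whether the condition in part (ii) holds. We therefore widen the normal interval according to the observed disagreement between fits.

Choose any sequence $\lambda=\lambda_N\to\infty$ with $1\le\lambda\le\log N$. It may grow arbitrarily slowly. Put $\ell=\log(eK)$ and $K'=\max(K,\lceil\lambda\rceil)$, drawing extra splits if $K'>K$. Define
$$\hat d_k^2=\En_{M_k}(\hat\psi_k-\xi)^2,\qquad \bar d^2=\frac1{K'}\sum_{k=1}^{K'}\hat d_k^2,\qquad
w_k(x)=\frac{z\hat\sigma}{\sqrt N}+(\hat d_k+\bar d)\sqrt{\frac xN}+\frac xN .$$

\begin{definition}[Adaptive Interval]
Let $\CI=I_1\cap I_2$, where
$$I_1=\big[\Med\{\tilde\theta_k-w_k(\lambda\ell)\},\ \Med\{\tilde\theta_k+w_k(\lambda\ell)\}\big].$$
The interval $I_2$ runs from the $\lceil K/4\rceil$-th smallest of the $\tilde\theta_k-w_k(\lambda)$ to the $\lceil K/4\rceil$-th largest of the $\tilde\theta_k+w_k(\lambda)$, over $k\le K$.
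\end{definition}

\begin{theorem}[Validity and Length of the Adaptive Interval]\label{thm:main}
Suppose (S) holds, and let $K=K_N\ge1$ be arbitrary.
\begin{itemize}
\item[(i)] With no condition on $\delta_N$,
$$\Pr(\theta^*\in\CI)\ge1-\alpha-o(1).$$
\item[(ii)] The length satisfies
$$\Ep|\CI|\le\frac C{\sqrt N}+C\min\Big\{\delta_N,\ \min(1,\delta_NK^{1/4})\sqrt{\lambda\ell/N}\Big\}.$$
\item[(iii)] If $\delta_N\min(K^{1/4}\sqrt{\lambda\ell},N^{1/2})\to0$, then the coverage tends to exactly $1-\alpha$, and
$$|\CI|=(1+o_P(1))\,2z\sigma/\sqrt N .$$
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with CDDF]
Under (S), part (i) gives the stronger of their two coverage guarantees without (R2) or (R3). Their stability requirement $\delta_N\sqrt N\to0$ is a special case of the condition in part (iii). In that case $\CI$ is asymptotically shorter than a single-split interval by the factor $\sqrt{n/N}$. For bounded $K$ the same comparison holds with $[L,U]$, whose length lies between the smallest and largest single-split lengths.
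\end{remark}

\begin{remark}[Why Observed Stability Suffices]
The statistic $\bar d$ compares fits on one data set, while the normal approximation needs a nonrandom influence function. Lemma \ref{lem:center} connects the two. With high probability, a fit lies within a constant multiple of the observed disagreement from a nonrandom function. The sequence $\lambda$ absorbs this constant.
\end{remark}

\section{Further Considerations: Limits to Inference on the Median Estimand}\label{sec:lower}

Our negative results hold in a simple experiment. The covariates $Z_1,Z_2,\dots$ are independent symmetric signs, and only finitely many are used for each $N$. The treatment $D$ is an independent fair coin. The outcome $Y\in\{-1/2,1/2\}$ has mean $(D-1/2)s_0(Z)$, where $|s_0|\le3/4$. Thus $s_0$ is the conditional average treatment effect. The Horvitz--Thompson signal $\tilde Y=4(D-1/2)Y$ is a sign with $\Ep[\tilde Y\mid D,Z]=s_0(Z)$.

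The estimand is the BLP slope, estimated by regressing $\tilde Y$ on a constant and the proxy $S_a$. Each proxy will be a linear form in at most two covariates, with variance one. Then $\theta_a=P(s_0S_a)$ and $\varphi_a=(\tilde Y,S_a,S_a^2,\tilde YS_a)$. Also $\|\psi_a\|^2\ge P[S_a^2\Var(\tilde Y\mid Z)]\ge7/16$. So parts (b) and (c) of (S) hold with absolute constants, and $\delta_N^2\le C\,\Ep\|S_1-S_2\|^2$. We assume part (a) throughout.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For each $\eta\in(0,1)$ there is $c>0$ with the following property. For all $N$, $K$ and $\delta\in[0,1]$, there are a learner and finitely many laws in this experiment, each with $\delta_N\le\delta$, such that any interval $I$ covering $\theta^*$ with probability at least $1-\alpha$ under all of them satisfies
$$\Pr\big(|I|\ge c\rho(\delta)\big)\ge1-2\alpha-\eta$$
under one of them. The interval may depend on the data, the splits, the seeds, the learner and $\delta$.
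\end{theorem}

Take $\alpha=1/3$ and $\eta=1/4$, and apply the theorem to an interval of radius $c\rho(\delta)/3$ around any estimator. Under one of the laws, that estimator errs by more than $c\rho(\delta)/3$ with probability above $1/3$. With Theorem \ref{thm:est}(i), this shows that $\rho(\delta)$ is the minimax rate of estimation. By Chebyshev's inequality it is also the minimax length of a confidence interval when $\delta$ is known.

\begin{remark}[The Threshold]
The rate $\rho(\delta)$ is $O(N^{-1/2})$ if and only if $\delta\min(K^{1/4},N^{1/2})=O(1)$. For $\delta$ of order one and $\ell\le N$, it is of order $\sqrt{\ell/N}$. Hence the growth of the critical value in Theorem \ref{thm:R1} has the right order. If moreover $\log K$ is of order $N$, no estimator of $\theta^*$ is uniformly consistent.
\end{remark}

For the last result, let $S^\pm=\sqrt{1-b^2}\,Z_1\pm bZ_2$ with $b\in[0,1]$. Note that $\|S^\pm-Z_1\|^2\le2b^2$.

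\begin{theorem}[Failure of the Median Interval]\label{thm:fail}
Let $s_0=Z_2/2$, and let the learner return $S^+$ or $S^-$ according to a fair coin, so that $\delta_N\le Cb$. Suppose $b\to0$, $b\sqrt N\to\infty$ and $K\to\infty$. Then (R1) and (R2) hold, but
$$\Pr(\theta^*\in[L,U])\to0.$$
\end{theorem}

For example, take $b=N^{-1/2}\log N$ and $K=N$. Then $[L,U]$ has coverage tending to zero, while $\CI$ has coverage tending to $1-\alpha$ and the full-sample length.

\section{Conclusion and Extensions}\label{sec:concl}

Valid inference on the median estimand does not require concentration conditions. The precision that can be achieved depends on stability through $\delta\min(K^{1/4},N^{1/2})$. The dependence on $K$ is specific to the median. If $K$ is a multiple of four and we average the middle half of the order statistics, no rank has weight above $2/K$. The proof of Lemma \ref{lem:median} then gives \eqref{eq:convex} with $2$ in place of $\sqrt K$. For that target, the conclusion of Theorem \ref{thm:est}(ii) holds whenever $\delta_N\to0$.

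Some limitations remain. We use i.i.d.\ splits, whereas the theorem of CDDF allows any collection chosen independently of the data. Section \ref{sec:main} assumes bounded scores and proportional splits. The guarantee for $\CI$ is asymptotic and gives no finite-sample rule for $\lambda$. Finally, the estimator attains $\rho(\delta_N)$ adaptively, but our length bound for $\CI$ can exceed it by a factor of order $\sqrt{\lambda\ell}$. The factor is only of order $\sqrt\lambda$ when $\delta_N^2\sqrt K$ exceeds a fixed positive power of $K$. We do not know whether an interval valid for all learners must pay the logarithm near the threshold.

\appendix

\section{Proofs for Section \ref{sec:R1}}

\subsection*{Proof of Lemma \ref{lem:median}}
Let $U_1,\dots,U_K$ be i.i.d.\ uniform variables, independent of everything else. For $t\in[0,1]$, rank the indices lexicographically by $(X_k+te_k,U_k)$. Let $\nu_k(t)$ be the weight that the median gives to the rank of $k$. This is one on the middle rank for odd $K$, and one half on each middle rank for even $K$.

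The map $t\mapsto\Med(X_k+te_k)$ is continuous and piecewise linear. Outside a finite set of $t$, any two of the lines $X_k+te_k$ that are tied coincide. The derivative there is $\sum_k\nu_k(t)e_k$. This gives the identity with $\nu_k=\int_0^1\nu_k(t)\,dt$.

Given $(\mathcal F,\zeta_k,U_k)$, the number of indices ranked below $k$ is binomial with $K-1$ trials and some success probability $u$. The conditional mean of $\nu_k(t)$ is therefore
$$\binom{2j}{j}\{u(1-u)\}^j\ \text{ if }K=2j+1,\qquad \frac12\binom{2j-1}{j}\{u(1-u)\}^{j-1}\ \text{ if }K=2j.$$
Both are at most $\binom{2j}j4^{-j}=\kappa_K/K$. Finally, $h(\sum_k\nu_ke_k)\le\sum_k\nu_kh(e_k)$ by convexity, and taking expectations gives \eqref{eq:convex}. \qed

\subsection*{Proof of Theorem \ref{thm:R1}}
Apply Lemma \ref{lem:median} given the data, with $\zeta_k=(\theta_k,\hat\theta_k-\theta_k,T_k)$. It gives
$$|\hat\theta-\theta^*|\le\Big(\max_k\hat s_k\Big)\sum_k\nu_k|T_k|.$$
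Write $c=c_{K,\alpha}$ and $\gamma=\gamma_N$, and let $u=\sqrt{2\log(1/\gamma)}$. Then $1-\Phi(u)\le\gamma$, so $\Pr(\max_k|T_k|>u)\le4K\gamma$. Outside this event, non-coverage implies $\sum_k\nu_k(|T_k|\wedge u-t)_+>c-t$. The sum has expectation at most
$$\kappa_K\int_t^{u\vee t}\Pr(|T_1|>x)\,dx\le2\kappa_K\int_t^\infty(1-\Phi(x))\,dx+2\kappa_K\gamma u=\alpha(c-t)+2\kappa_K\gamma u .$$
Here we used $\int_t^\infty(1-\Phi)=(1-\Phi(t))(c-t)$. By Markov's inequality, non-coverage has probability at most
$$\alpha+4K\gamma+2\sqrt K\gamma u/(c-t).$$
The expansion of the Mills ratio gives $1/(c-t)=O(1+t)=O(\sqrt{\log(eK)})$. Since $K\le1/\gamma$ eventually, the last term is $O(\sqrt\gamma\log(1/\gamma))$. \qed

\section{Auxiliary Results and Proofs for Section \ref{sec:main}}

Below, $c$ and $C$ are positive constants that depend only on (S) and, where $z$ appears, on $\alpha$. They may change from line to line. The $\sigma$-field $\mathcal F$ is generated by the data, the folds and the reference splits. Given $\mathcal F$, the splits indexed by $k$ are i.i.d. Each reference split is itself uniform, and $V\le C$.

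\subsection*{Preliminary Bounds}

\begin{lemma}[Bounded Averages]\label{lem:avg}
Let $\bar X$ be the average of $j$ draws of a centered variable $X$ with $|X|\le B$ and variance $v^2$. The draws are i.i.d., or are made without replacement from a finite population. With constants depending only on $B$, for all $x>0$,
$$\Pr\big(|\bar X|>Cv\sqrt{x/j}+Cx/j\big)\le2e^{-x},\qquad \Ep\exp(cj\bar X^2)\le1+Cv^2 .$$
\end{lemma}

\begin{proof}
By \citet[Theorem 4]{H63}, the expectation of a convex function of $\bar X$ is no larger without replacement than with replacement. Both claims follow from bounds on such expectations, so we may assume i.i.d.\ draws. The first claim is Bernstein's inequality.

For the second, let $\mu(s)=\Ep\exp(sX/\sqrt j)\ge1$. Taylor's formula gives $\mu(s)-1\le v^2s^2e^{B|s|}/(2j)$. Hoeffding's lemma gives $\mu(s)^j\le e^{B^2s^2/2}$. Hence
$$\mu(s)^j-1\le j(\mu(s)-1)\mu(s)^j\le v^2s^2e^{B|s|+B^2s^2/2}.$$
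Now integrate over $s\sim N(0,2c)$ with $2cB^2<1$. The left side integrates to $\Ep\exp(cj\bar X^2)-1$.
\end{proof}

Let $\Delta_a=|(\En_m-P)\varphi_a|$. The main sample is independent of $\varphi_a$. Hoeffding's inequality and Taylor's formula therefore give
\begin{equation}\label{eq:taylor}
\Pr(N\Delta_a^2>Cx)\le Ce^{-x},\quad |\hat\theta_a-\theta_a-\En_m\psi_a|\le C\Delta_a^2,\quad \sup_w|\hat\psi_a-\psi_a|\le C\Delta_a .
\end{equation}

Next let $f_k$ be either $\psi_k$ or $\theta_k$, and write $\Var f=\Ep\|f-\Ep f\|^2$. The conditional mean $\Ep[f_1\mid\mathrm{Data}]$ is a U-statistic of order $N-n$, whose kernel is $f_1$ averaged over the seed. A U-statistic of order $r$ has at most $r/N$ times the variance of its kernel \citep{H48}. Applying this in each coordinate of an orthonormal basis,
$$\Ep\|f_1-f_2\|^2=2\big(\Var f_1-\Var\Ep[f_1\mid\mathrm{Data}]\big)\ge2(n/N)\Var f_1 .$$
Both $\psi_a$ and $\theta_a$ are Lipschitz functions of $\varphi_a$ in $L^2(P)$. Thus
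\begin{equation}\label{eq:poincare}
\Ep\|\psi_1-\bar\psi\|^2+\Var\theta_1\le C\delta_N^2 .
\end{equation}

Now let $\psi^\circ$ be any nonrandom function with $P\psi^\circ=0$ and $|\psi^\circ|\le C$. By \eqref{eq:taylor},
\begin{equation}\label{eq:decomp}
e_k:=\tilde\theta_k-\theta_k-\En_N\psi^\circ=\En_{M_k}(\psi_k-\psi^\circ)-(\En_{M_k}-\En_N)(\xi-\psi^\circ)+r_k,
\end{equation}
with $|r_k|\le C\Delta_k^2$. Lemma \ref{lem:avg} applies to the first term on the right, given the $k$-th split and its auxiliary sample, with $v=\|\psi_k-\psi^\circ\|$. It applies to the second term given $\mathcal F$, with $v^2\le\omega^2:=\En_N(\xi-\psi^\circ)^2$.

By \eqref{eq:taylor} again, $\omega^2\le C\sum_v\{\En_{F_v}(\psi^v-\psi^\circ)^2+(\Delta^v)^2\}$. The observations in $F_v$ are independent of $\psi^v$. Taking expectations, and using Markov's inequality given $\psi^v$, we obtain
\begin{equation}\label{eq:omega}
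\Ep\omega^2\le C\,\Ep\|\psi_1-\psi^\circ\|^2+\frac CN,\qquad \omega=O_P\Big(\max_v\|\psi^v-\psi^\circ\|+N^{-1/2}\Big).
\end{equation}
The variance of $\En_N(\psi^\circ)^2$ is at most $C\|\psi^\circ\|^2/N$. So the triangle inequality gives
\begin{equation}\label{eq:sigma}
\big|\hat\sigma-\|\psi^\circ\|\big|\le\omega+O_P(N^{-1/2}).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:est}}
Take $\psi^\circ=\bar\psi$, write $\delta=\delta_N$, and put
$$Q:=\tilde\theta-\theta^*-\En_N\bar\psi=\Med(\theta_k+e_k)-\Med\theta_k .$$
Let $h(x)=\exp(cNx^2)-1$ with $c$ small. This function is convex, and $h(x_1+x_2+x_3)\le\sum_ih(3x_i)$. We bound the first two terms of \eqref{eq:decomp} by Lemma \ref{lem:avg}, \eqref{eq:poincare} and \eqref{eq:omega}. For the third, $\Delta_1$ is bounded, so
$$h(3r_1)\le CN^{-1}(N\Delta_1^2)^2\exp(CcN\Delta_1^2).$$
By \eqref{eq:taylor} this has mean at most $C/N$ when $c$ is small. Altogether,
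\begin{equation}\label{eq:key}
\Ep h(e_1)\le C(\delta^2+1/N).
\end{equation}
Jensen's inequality and \eqref{eq:convex} now give
\begin{equation}\label{eq:Q1}
N\,\Ep Q^2\le c^{-1}\log\{1+\Ep h(Q)\}\le C\log\{1+\sqrt K(\delta^2+1/N)\}.
\end{equation}

For a second bound, note that $(\Med x_k)^2\le2K^{-1}\sum_kx_k^2$ for any numbers $x_k$. Apply this to $\theta_k-\Ep\theta_1$ and to $\theta_k+e_k-\Ep\theta_1$. By \eqref{eq:key} we have $\Ep e_1^2\le C(\delta^2/N+N^{-2})$. With \eqref{eq:poincare} this yields
\begin{equation}\label{eq:Q2}
\Ep Q^2\le C(\delta^2+N^{-2}).
\end{equation}
Also $\Ep(\En_N\bar\psi)^2\le C/N$. Part (i) follows from \eqref{eq:Q2} if $\delta^2\le1/N$, and from both bounds otherwise.

For part (ii), put $x=\delta\sqrt N$ and $y=K^{1/4}/\sqrt N$. The hypothesis is $\min(x,xy)\to0$. Since $\min(x^2,y^2)\le xy$, the two bounds give
$$N\,\Ep Q^2\le C/N+C\min(x^2,\ x^2y^2+y^2)\le C/N+C\min(x^2,\ x^2y^2+xy)\to0 .$$
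The hypothesis also implies $\delta\to0$. So $\sigma$ is eventually bounded away from zero, by \eqref{eq:poincare} and (S)(c). Then $\hat\sigma/\sigma\to1$ in probability, by \eqref{eq:omega} and \eqref{eq:sigma}. Lyapunov's theorem for $\En_N\bar\psi$ completes the proof. \qed

\subsection*{From Observed Agreement to a Nonrandom Center}
Let $\mathrm{Data}'$ keep each observation independently with probability $\varrho\in(0,1)$, and otherwise replace it by a fresh draw. Let $TG=\Ep[G(\mathrm{Data}')\mid\mathrm{Data}]$. \citet[Corollary 1.11]{MOS} prove that $\|TG\|_{q'}\ge\|G\|_q$ for positive $G$, whenever $q'<q<1$ and $\varrho\le(1-q)/(1-q')$. Here $\|G\|_q=(\Ep G^q)^{1/q}$.

Take $q=1-\sqrt\varrho$ and $q'=q/(q-1)$. The reverse H\"older inequality gives $\Ep[F\cdot TG]\ge\|F\|_q\|G\|_q$. Since $x^q\ge x$ on $[0,1]$, functions $F$ and $G$ with values in $[0,1]$ satisfy
\begin{equation}\label{eq:rev}
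\Ep[F(\mathrm{Data})G(\mathrm{Data}')]\ge(\Ep F\cdot\Ep G)^{1/q}.
\end{equation}
The cited result is stated for finite spaces and positive functions. Inequality \eqref{eq:rev} extends to our setting by approximating $F$ and $G$ in $L^1$ with positive functions that depend on each observation through a finite partition.

\begin{lemma}[Nonrandom Center]\label{lem:center}
Assume (S)(a). Let $f_a$ be a measurable function of the unordered auxiliary sample and the seed, with values in a separable Hilbert space. Let $f_0,\dots,f_J$ come from independent uniform splits of the same data, and put $R^2=J^{-1}\sum_{k=1}^J\|f_k-f_0\|^2$.

For each $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$ and $\pi_0$, with the following property. If $J,N\ge C_\eta$, there is a nonrandom $f^\circ$ in the range of $f_0$ such that
$$\Pr(\|f_0-f^\circ\|>C_\eta R)\le\eta .$$
\end{lemma}

\begin{proof}
\emph{Step 1: overlapping data sets.} Take $\varrho=1-\pi_0/2$. Compute $(f_0',R')$ from $\mathrm{Data}'$ with fresh splits. At least $N-n$ indices are kept, except with probability $e^{-cN}$. On that event, draw one more auxiliary set uniformly among the kept indices. Otherwise draw it uniformly among all indices.

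By symmetry this set is uniform. It is independent of $\mathrm{Data}$, and it is also independent of $\mathrm{Data}'$. Let $f$ and $f'$ be its fits on the two data sets, with a common seed. Then $\Pr(f\ne f')\le e^{-cN}$.

Fix $s\ge1$. The $J+1$ variables $\|f-f_0\|^2$ and $\|f_k-f_0\|^2$, $1\le k\le J$, are exchangeable. So the first has expected share at most $1/(J+1)$ of their sum. If $\|f-f_0\|>sR$, that share exceeds $s^2/(s^2+J)$. By Markov's inequality this has probability at most $1/J+1/s^2$. The same holds for $f'$. Hence
$$\Pr\big(\|f_0-f_0'\|>s(R+R')\big)\le2/J+2/s^2+e^{-cN}.$$

\emph{Step 2: projection to the line.} Let $\Gamma$ be an independent isonormal Gaussian process on the Hilbert space. Thus $\Gamma$ is linear and $\Gamma(u)\sim N(0,\|u\|^2)$. Define the intervals $I=[\Gamma(f_0)\pm s^2R]$ and $I'=[\Gamma(f_0')\pm s^2R']$. By Step 1 and Chebyshev's inequality, they are disjoint with probability at most
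$$\epsilon:=2/J+3/s^2+e^{-cN}.$$

\emph{Step 3: independent data sets.} Condition on $\Gamma$, and let $\epsilon_\Gamma$ be the conditional probability that $I$ and $I'$ are disjoint. For real $y$, let $F$ be the probability that $\max I<y$ given $\mathrm{Data}$. Let $G$ be the probability that $\min I'>y$ given $\mathrm{Data}'$. Then \eqref{eq:rev} gives
$$\Pr(\max I<y\mid\Gamma)\,\Pr(\min I>y\mid\Gamma)\le\epsilon_\Gamma^q .$$
Take any $\beta\in(\epsilon_\Gamma^{q/2},1)$, and let $y^*$ be the supremum of the $y$ at which the first factor is at most $\beta$. By left continuity, that factor is at most $\beta$ at $y^*$. The second factor is at most $\beta$ for all $y>y^*$, and so also at $y^*$ by right continuity. Thus $I$ misses $y^*$ with conditional probability at most $2\beta$.

Let $(f_0'',R'')$ be an independent copy of $(f_0,R)$, and form $I''$ with the same $\Gamma$. It follows that $I$ and $I''$ are disjoint with conditional probability at most $4\epsilon_\Gamma^{q/2}$. This bound is trivial if $\epsilon_\Gamma=1$. By Jensen's inequality the unconditional probability is at most $4\epsilon^{q/2}$.

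If $\|f_0-f_0''\|>2s^2(R+R'')$, then $I$ and $I''$ are disjoint with probability at least $\Pr(|N(0,1)|>1/2)>1/2$ over $\Gamma$. Therefore
$$\Pr\big(\|f_0-f_0''\|>2s^2(R+R'')\big)\le8\epsilon^{q/2}.$$

\emph{Step 4: choice of the center.} Choose $r$ with $\Pr(R<r)\le\eta/2\le\Pr(R\le r)$. Averaging over the event $R''\le r$, we find a value $(f^\circ,r^\circ)$ of $(f_0'',R'')$ with $r^\circ\le r$ and
$$\Pr\big(\|f_0-f^\circ\|>2s^2(R+r^\circ)\big)\le16\epsilon^{q/2}/\eta .$$
Hence $\Pr(\|f_0-f^\circ\|>4s^2R)\le\eta/2+16\epsilon^{q/2}/\eta$. This is at most $\eta$ once $s$, $J$ and $N$ are large.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\emph{Step 1: observed distances bound true distances.} Let $D_k=\max_v\|\psi_k-\psi^v\|$. We claim that for all $x>0$,
\begin{equation}\label{eq:D}
\Pr\big(D_k^2>C\hat d_k^2+Cx/N\big)\le Ce^{-x}.
\end{equation}
Since $D_k$ is bounded, we may assume $x\le cN$. By Hoeffding's inequality, every set $M_k\cap F_v$ has at least $cN$ elements, except with probability $Ce^{-cN}$.

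Condition on the splits and on the observations outside $M_k\cap F_v$. Then $f=\psi_k-\psi^v$ is fixed, and the remaining observations are i.i.d. Apply Lemma \ref{lem:avg} to $f^2-\|f\|^2$, whose variance is at most $C\|f\|^2$. Except with probability $2e^{-x}$, it gives
$$\|f\|^2\le2\En_{M_k\cap F_v}f^2+Cx/N .$$
On $M_k\cap F_v$, the values of $f$ differ from those of $\hat\psi_k-\xi$ by at most $C(\Delta_k+\Delta^v)$. Now \eqref{eq:taylor} yields \eqref{eq:D}.

Integrating \eqref{eq:D} shows that $\Ep(D_k^2-C\hat d_k^2)_+\le C/N$. Hence
$$\bar D^2:=\frac1{K'}\sum_{k\le K'}D_k^2\le C\bar d^2+O_P(1/N).$$

\emph{Step 2: the common error.} Fix $\eta\in(0,1)$. Below, $C_\eta$ may also depend on $\eta$. Since $K'\to\infty$, Lemma \ref{lem:center} applies with $f_0=\psi^1$, $f_k=\psi_k$ and $J=K'$. It gives a nonrandom $\psi^\circ$ with $\|\psi^1-\psi^\circ\|\le C_\eta\bar D$, except with probability $\eta$. Also $\|\psi^v-\psi^1\|\le2\min_kD_k\le2\bar D$ for every $v$.

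The function $\psi^\circ$ is a possible value of $\psi^1$. It is therefore bounded and centered, with $\|\psi^\circ\|\ge1/C_0$. So $\sqrt N\,\En_N\psi^\circ/\|\psi^\circ\|\rightsquigarrow N(0,1)$. Combine these facts with Step 1, \eqref{eq:omega} and \eqref{eq:sigma}. We obtain an event $\mathcal G$ of probability at least $1-\alpha-2\eta-o(1)$ on which
$$|\En_N\psi^\circ|\le\frac{z\|\psi^\circ\|}{\sqrt N},\qquad \|\psi^1-\psi^\circ\|+\omega+\big|\hat\sigma-\|\psi^\circ\|\big|\le C_\eta(\bar d+N^{-1/2}).$$

\emph{Step 3: the split-specific errors.} Let $x\ge1$. By \eqref{eq:taylor}, \eqref{eq:decomp} and Lemma \ref{lem:avg}, except with probability $Ce^{-x}$,
$$|e_k|\le C\big(D_k+\|\psi^1-\psi^\circ\|+\omega\big)\sqrt{x/N}+Cx/N .$$
Suppose that this holds, that the exceptional event in \eqref{eq:D} does not occur, and that $\mathcal G$ occurs. Then $|\tilde\theta_k-\theta_k|\le|\En_N\psi^\circ|+|e_k|\le w_k(C_\eta x)$. After rescaling $x$, we have for $x\ge C_\eta$,
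\begin{equation}\label{eq:each}
\Pr\big(\mathcal G\cap\{|\tilde\theta_k-\theta_k|>w_k(x)\}\big)\le Ce^{-x/C_\eta}.
\end{equation}

\emph{Step 4: coverage.} The median is monotone in each argument. So $I_1$ misses $\theta^*$ only if $|\tilde\theta_k-\theta_k|>w_k(\lambda\ell)$ for some $k\le K$. By \eqref{eq:each}, this happens on $\mathcal G$ with probability at most $CK(eK)^{-\lambda/C_\eta}\to0$.

Suppose next that $\theta^*$ lies below $I_2$. At least $K/2$ indices have $\theta_k\le\theta^*$, and fewer than $K/4$ have $\tilde\theta_k-w_k(\lambda)\le\theta^*$. So more than $K/4$ indices have $|\tilde\theta_k-\theta_k|>w_k(\lambda)$. The same is true if $\theta^*$ lies above $I_2$. By Markov's inequality and \eqref{eq:each}, this happens on $\mathcal G$ with probability at most $4Ce^{-\lambda/C_\eta}\to0$. Since $\eta$ is arbitrary, part (i) follows.

\emph{Step 5: length.} Both $I_1$ and $I_2$ contain $[\tilde\theta\pm z\hat\sigma/\sqrt N]$. Let $X=|\CI|-2z\hat\sigma/\sqrt N\ge0$. Write $\delta=\delta_N$ and $\varepsilon=\sqrt{\lambda\ell/N}$, and now take $\psi^\circ=\bar\psi$. By \eqref{eq:taylor}, \eqref{eq:poincare} and \eqref{eq:omega},
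$$\Ep\bar d^2=\Ep\hat d_1^2\le C\big(\Ep\Delta_1^2+\Ep\|\psi_1-\bar\psi\|^2+\Ep\omega^2\big)\le C(\delta^2+1/N).$$

The $\lceil K/4\rceil$-th smallest and largest of numbers $x_1,\dots,x_K$ lie within $4K^{-1}\sum_k|x_k-y|$ of any $y$. Apply this to the endpoints of $I_2$, with $y=\Ep\theta_1+\En_N\bar\psi\mp z\hat\sigma/\sqrt N$. Using \eqref{eq:poincare} and \eqref{eq:key}, we get
\begin{equation}\label{eq:X1}
\Ep X\le C(\delta+\lambda/N).
\end{equation}
The length of $I_1$ is
$$2z\hat\sigma/\sqrt N+2\varepsilon\bar d+2\varepsilon^2+\Med(\tilde\theta_k+\varepsilon\hat d_k)-\Med(\tilde\theta_k-\varepsilon\hat d_k).$$
The difference of medians is at most $C\varepsilon$. By \eqref{eq:convex}, its second moment is at most $4\varepsilon^2\sqrt K\,\Ep\hat d_1^2$. Hence
\begin{equation}\label{eq:X2}
\Ep X\le C\varepsilon\min\{1,K^{1/4}(\delta+N^{-1/2})\}+2\varepsilon^2 .
\end{equation}

Part (ii) follows from \eqref{eq:X1} if $\delta\le N^{-1/2}$ or $\varepsilon\ge1$, because $\delta$ and $\hat\sigma$ are bounded. Otherwise we use both bounds, and only the term $\varepsilon^2$ needs attention. If $\delta K^{1/4}\ge1$, it is absorbed because $\varepsilon^2\le\varepsilon$. If $\delta K^{1/4}<1$, then $K<N^2$, so $\varepsilon^2\le C(\log N)^2/N=o(N^{-1/2})$.

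For part (iii), every subsequence has a further subsequence of one of two kinds. In the first, $\delta\sqrt N\to0$, and \eqref{eq:X1} gives $\sqrt N\,\Ep X\to0$. In the second, $\delta\sqrt N$ is bounded away from zero and $\delta K^{1/4}\sqrt{\lambda\ell}\to0$. Then $K=o(N^2)$, and \eqref{eq:X2} gives the same conclusion. So the endpoints of $\CI$ are $\tilde\theta\pm z\hat\sigma/\sqrt N+o_P(N^{-1/2})$. Theorem \ref{thm:est}(ii) completes the proof. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection*{Proof of Theorem \ref{thm:lower}}
\emph{Step 1: laws that are hard to distinguish.} Let $J\ge1$ and $0<\mu\le1/4$. Let $P_0$ have $s_0=Z_2/2$. For $1\le j\le J$, let $P_j$ have $s_0=Z_2/2+\mu Z_{j+2}$. The likelihood ratio for one observation is
$$\Lambda_j=1+\frac{\mu\tilde YZ_{j+2}}{1+\tilde YZ_2/2},\qquad\text{and}\qquad P_0(\Lambda_j\Lambda_{j'})=1+\tfrac43\mu^2\,1\{j=j'\}.$$
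Let $\bar P=J^{-1}\sum_jP_j^N$. Suppose that $N\mu^2\le c_1\log(1+J)$, where $c_1\le3/4$. By Bernoulli's inequality,
$$\chi^2(\bar P,P_0^N)=\frac{(1+4\mu^2/3)^N-1}{J}\le\frac{(1+J)^{4c_1/3}-1}{J}\le\frac{4c_1}3 .$$
Fix $c_1=c_1(\eta)$ so small that the total variation distance is then at most $\eta/3$. Adjoining the independent splits and seeds does not change this distance.

Suppose a learner has $\theta^*=0$ under $P_0$ and $\theta^*=\mu$ under each $P_j$, in each case with probability at least $1-\eta/3$. Then under $P_0$, the interval $I$ contains $0$ with probability at least $1-\alpha-\eta/3$. It contains $\mu$ with probability at least $1-\alpha-2\eta/3$. So $|I|\ge\mu$ with probability at least $1-2\alpha-\eta$.

\emph{Step 2: the parametric term.} Take $J=1$ and the constant learner $S=Z_3$, for which $\delta_N=0$. Step 1 applies with $\mu=c/\sqrt N$.

\emph{Step 3: the instability term.} Choose $\beta>0$ with $2e^{-\beta^2/2}=\eta/3$. For a small absolute constant $c_0\le1/2$, put
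$$p=\beta/\sqrt K,\qquad b=c_0\delta,\qquad J=\lfloor c_0\delta^2/p\rfloor .$$
If $J=0$, then $\delta^2\sqrt K<\beta/c_0$. In that case $\rho(\delta)\le C_\eta/\sqrt N$, and Step 2 suffices.

If $J\ge1$, let the learner use its seed to return
\begin{itemize}
\item $S^-$ with probability $1/2+p/2-Jp$;
\item each of $Z_3,\dots,Z_{J+2}$ with probability $p$;
\item $S^+$ with probability $1/2-p/2$.
\end{itemize}
These are probabilities because $p\le Jp\le1/2$. Moreover $\Ep\|S_1-Z_1\|^2\le2b^2+2Jp\le4c_0\delta^2$. So $\delta_N\le\delta$ under all the laws, provided $c_0$ is small. Take
$$\mu=\min\big\{b/2,\ \sqrt{c_1\log(1+J)/N}\big\}.$$

The $\theta_k$ are i.i.d., and the proxies $S^\pm$ have slopes $\pm b/2$ under every law. Under $P_0$, the other proxies have slope zero. So the events $\theta_1<0$ and $\theta_1>0$ each have probability at most $1/2-p/2$. Under $P_j$, the slope of $Z_{j+2}$ moves to $\mu$. So the events $\theta_1<\mu$ and $\theta_1>\mu$ each have probability at most $1/2-p/2$.

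By Hoeffding's inequality, such an event occurs for $K/2$ or more splits with probability at most $e^{-Kp^2/2}=\eta/6$. The hypothesis of Step 1 therefore holds. Finally, $J\ge c_0\delta^2\sqrt K/(2\beta)$, so $\mu$ is at least a constant times the second term of \eqref{eq:rate}. Using whichever of Steps 2 and 3 has the larger $\mu$ proves the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:fail}}
Since $\delta_N\to0$, \eqref{eq:taylor} and \eqref{eq:poincare} give
$$\sqrt n\,\hat s_1=\sigma+o_P(1),\qquad T_1=\sqrt n\,\En_{M_1}\bar\psi/\sigma+o_P(1).$$
This implies (R1). Put $\tau=n/N$ and $G=\sqrt N\,\En_N\bar\psi/\sigma$, so that $G\rightsquigarrow N(0,1)$.

We use the central limit theorem for sampling without replacement \citep{ER}. It applies to bounded populations whose variance is bounded away from zero, when the sampling fraction is bounded away from zero and one. The coin is independent of $M_1$ and the data, so
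\begin{equation}\label{eq:fp}
\sup_x\Big|\Pr(T_1\le x\mid\mathrm{Data},\theta_1)-\Phi\Big(\frac{x-\sqrt\tau\,G}{\sqrt{1-\tau}}\Big)\Big|=o_P(1).
\end{equation}
The splits are i.i.d.\ given the data, and $K\to\infty$. Hence every sample quantile of $T_1,\dots,T_K$ of order $1/2+o(1)$ equals $\sqrt\tau\,G+o_P(1)$. As $\tau<1$, (R2) follows.

Let $L_k=\hat\theta_k-z\hat s_k=\theta_k+\hat s_k(T_k-z)$. If $\theta_k=-b/2$, then $L_k\le-b/2$ exactly when $T_k\le z$. If $\theta_k=b/2$, then $L_k\le-b/2$ has probability $o(1)$, because $b\sqrt N\to\infty$. By \eqref{eq:fp} and the conditional law of large numbers,
$$\frac1K\sum_{k=1}^K1\{L_k\le-b/2\}=\frac12\,\Phi\Big(\frac{z-\sqrt\tau\,G}{\sqrt{1-\tau}}\Big)+o_P(1).$$
Since $G=O_P(1)$, this fraction is below $1/2$ with probability tending to one. On that event $L>-b/2$. In the same way, $U<b/2$ with probability tending to one.

But $\theta^*\in\{-b/2,b/2\}$ unless the $K$ coins are exactly tied. A tie has probability $O(K^{-1/2})$, so the coverage tends to zero. \qed

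\begin{thebibliography}{99}

\bibitem[Austern and Zhou(2025)]{AZ}
Austern, M. and W. Zhou (2025). Asymptotics of cross-validation. \emph{Ann. Inst. Henri Poincar\'e Probab. Statist.} 61, 2804--2865.

\bibitem[Bayle et al.(2020)]{Bayle}
Bayle, P., A. Bayle, L. Janson and L. Mackey (2020). Cross-validation confidence intervals for test error. \emph{Adv. Neural Inf. Process. Syst.} 33, 16339--16350.

\bibitem[Chernozhukov et al.(2025)]{CDDF}
Chernozhukov, V., M. Demirer, E. Duflo and I. Fern\'andez-Val (2025). Fisher--Schultz Lecture: Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India. \emph{Econometrica} 93, 1121--1164. arXiv:1712.04802.

\bibitem[David and Nagaraja(2003)]{DN}
David, H. A. and H. N. Nagaraja (2003). \emph{Order Statistics}, 3rd ed. Wiley.

\bibitem[Erd\H{o}s and R\'enyi(1959)]{ER}
Erd\H{o}s, P. and A. R\'enyi (1959). On the central limit theorem for samples from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 4, 49--61.

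\bibitem[Fava(2025)]{Fava25}
Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.

\bibitem[Fava(2026)]{Fava26}
Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

\bibitem[Guo and Shah(2023)]{GuoShah}
Guo, F. R. and R. D. Shah (2023). Rank-transformed subsampling: Inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

\bibitem[He and Yan(2026)]{HeYan}
He, E. and Z. Yan (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

\bibitem[Hoeffding(1948)]{H48}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

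\bibitem[Imai and Li(2025)]{ImaiLi}
Imai, K. and M. L. Li (2025). A comment on the Fisher--Schultz Lecture of Chernozhukov, Demirer, Duflo and Fern\'andez-Val. \emph{Econometrica} 93, 1165--1170.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Low(1997)]{Low}
Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.

\bibitem[Meinshausen et al.(2009)]{MMB}
Meinshausen, N., L. Meier and P. B\"uhlmann (2009). P-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104, 1671--1681.

\bibitem[Meng(1994)]{Meng}
Meng, X.-L. (1994). Posterior predictive p-values. \emph{Ann. Statist.} 22, 1142--1160.

\bibitem[Mossel et al.(2013)]{MOS}
Mossel, E., K. Oleszkiewicz and A. Sen (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 1062--1097. arXiv:1108.1210.

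\bibitem[O'Donnell(2014)]{OD}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Pan et al.(2025)]{Pan}
Pan, T., V. Z. Yu, V. Devanarayan and L. Tian (2025). A honest cross-validation estimator for prediction performance. arXiv:2510.07649.

\bibitem[Wager(2025)]{Wager}
Wager, S. (2025). A comment on the Fisher--Schultz Lecture of Chernozhukov, Demirer, Duflo and Fern\'andez-Val. \emph{Econometrica} 93, 1171--1176. arXiv:2405.05534.

\end{thebibliography}

\end{document}
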